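\documentclass{article}
\usepackage{mathptmx,amsmath,amssymb}

\newcommand{\p}{\ensuremath{\mathrm{P}}}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\thetatwo}{\ensuremath{\Theta_2^p}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proofs}[1][Proof]{\noindent\textbf{#1.}\hspace*{1em}}{\hfill$\Box$\bigskip}
\newcommand{\prob}[3]{\smallskip\noindent\textbf{Name:} #1\par\noindent\textbf{Given:} #2\par\noindent\textbf{Question:} #3\par\smallskip}

\begin{document}
\sloppy

\title{Kemeny and Young Dichotomies for Local Models of Single-Peakedness with Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Single-peakedness makes the winner problems for Kemeny and Young elections easy. We determine which ties preserve this benefit. We consider all \emph{local} models of single-peakedness with ties, an infinite family that contains the four models compared by Fitzsimmons and Hemaspaandra. The axis is given, and a Kemeny consensus is a total order. The Kemeny winner problem is in \p\ if last-place ties have bounded size and intermediate ties contain at most two candidates on each side of the peak. This includes models with majority cycles. For every other local model the problem is \thetatwo-complete. It remains \thetatwo-complete when the candidates form two-member parties and each voter ranks members of only one party. The Young winner problem has a different boundary. It is in \p\ if intermediate ties have bounded size, and it is \np-hard for every other local model.
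\end{abstract}

\section{Introduction}

Elections aggregate individual preferences into a collective decision, and some of the best-motivated election systems are hard to evaluate. The winner problems for the systems of Kemeny~\cite{kem} and Young~\cite{you} are complete for \thetatwo, parallel access to \np~\cite{hsv,rsv,bbhh}.

The best-known escape is Black's notion of single-peaked preferences~\cite{bla}. The candidates lie on an axis, and each voter's preference falls off on both sides of her favorite. For single-peaked total orders both winner problems are in \p~\cite{bbhh}.

Actual votes contain ties, and there is more than one way to allow for them. Fitzsimmons and Hemaspaandra~\cite{fh16} compare four models: single-peaked, single-plateaued, single-peaked with outside options, and possibly single-peaked. For the manipulation problems that they study, the first two behave like single-peaked total orders, whereas the last two can raise the complexity. The first two also guarantee weak Condorcet winners, and the last two do not. This suggests a general question. Which ties can be allowed without losing the computational benefits of single-peakedness? In particular, do the benefits end where majority cycles begin?

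We answer this for Kemeny and Young winners. We define \emph{local} models, which accept or reject each group of tied candidates according to whether it is ranked first, last, or in between, and how many of its members lie on each side of the peak. All four models above are local. We classify every local model, for a given axis and a total-order Kemeny consensus.

For Kemeny elections, tractability extends beyond the appearance of cycles. Every voter may tie any number of disjoint pairs of neighboring candidates, and winners can still be found in polynomial time. But if a voter may tie one group of three neighboring candidates anywhere in her vote, the problem is \thetatwo-complete, just as it is with no restriction at all. The same holds when last-place ties are unbounded, and it even holds for ballots that rank at most two neighboring candidates.

For Young elections, only unbounded intermediate ties cause hardness. So the Young winner problem separates preferences with outside options, where it is in \p, from possibly single-peaked preferences, where it is \np-hard.

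\section{Preliminaries}

An \emph{election} has a set $C$ of $m$ candidates and a list of unweighted votes. The number of candidates is part of the input. A vote is a \emph{weak order}, written $G_1\succ\cdots\succ G_k$, where the \emph{classes} $G_i$ partition $C$ into nonempty sets of tied candidates. A \emph{total order} has only singleton classes. The sets $G_1\cup\cdots\cup G_i$ are the \emph{prefixes} of the order.

The \emph{margin} $\mu(c,d)$ is the number of votes with $c\succ d$ minus the number with $d\succ c$. We identify the candidates with their positions $1,\ldots,m$ on the axis, so $<$ refers to the axis and $[i,j]$ is an interval of candidates. Matrices indexed by pairs of candidates are antisymmetric, and we specify them by their entries for $i<j$.

\subsection{Election System Definitions}

\noindent\textbf{Kemeny:} The \emph{value} of a total order is $\sum_{c\succ d}\mu(c,d)$. A \emph{consensus} is a total order of maximum value, and a winner is a candidate ranked first in some consensus. Maximizing the value is the same as minimizing the number of strict pairwise preferences of voters that are reversed~\cite{ail,fh19}. We use the same terms for any integer matrix in place of $\mu$.

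\smallskip
\noindent\textbf{Young:} A candidate $p$ is a \emph{weak Condorcet winner} if $\mu(c,p)\le 0$ for all $c$. The \emph{score} of $p$ is the largest size of a subcollection of the votes in which $p$ is a weak Condorcet winner. The winners are the candidates of highest score. This is the definition used for votes with ties in~\cite{fh19}.

\subsection{Election Problems}

Following Walsh~\cite{wal}, we include the axis in the input. For an election system $\mathcal{E}$ and a fixed model of single-peakedness, we study the following problem.

\prob{$\mathcal{E}$-Winner}{An axis, an election whose votes belong to the model for this axis, and a candidate $p$.}{Is $p$ a winner under $\mathcal{E}$?}

\subsection{Computational Complexity}

The class \thetatwo\ consists of the problems solvable in polynomial time with logarithmically many queries to \np. Kemeny-Winner is in \thetatwo: binary search finds the maximum value, and one more query tests whether an order with $p$ first attains it.

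We reduce from two problems. The first is \thetatwo-complete~\cite{hsv}.

\prob{Vertex Cover Member}{A graph $G$ and a vertex $v$.}{Does some minimum vertex cover contain $v$? Equivalently, does some maximum independent set omit $v$?}

The second is \np-complete even when its numbers are written in unary~\cite{gj}.

\prob{Numerical 3-Dimensional Matching}{A number $B$ and three multisets $X,Y,Z$, each of $k$ positive integers, with total sum $kB$.}{Can the numbers be partitioned into $k$ triples from $X\times Y\times Z$, each with sum $B$?}

\section{Models of Single-Peaked Preferences}

A weak order is \emph{possibly single-peaked}~\cite{lac,fl} if all of its prefixes are intervals. For total orders this is ordinary single-peakedness.

In such a vote $G_1\succ\cdots\succ G_k$, we call $G_1$ the \emph{top} class, $G_k$ the \emph{bottom} class if $k>1$, and the others \emph{middle} classes. A middle or bottom class consists of an interval to the left of $G_1$ and an interval to the right of $G_1$, one of which may be empty. We call these its \emph{runs}. If they contain $l$ and $r$ candidates, the class has \emph{type} $(\mathrm{middle},l,r)$ or $(\mathrm{bottom},l,r)$. The top class has type $(\mathrm{top},|G_1|)$.

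\begin{definition}
A \emph{local model} is a set of permitted types that contains the types of all singleton classes, is closed under exchanging $l$ and $r$, and is closed under decreasing the numbers in a type as long as the class stays nonempty. A vote belongs to the model if it is possibly single-peaked and all of its classes have permitted types.
\end{definition}

So a local model contains the single-peaked total orders, treats left and right alike, and permits a tie whenever it permits a larger one of the same kind. By Dickson's lemma it has finitely many minimal forbidden types, so membership can be tested in polynomial time.

The four models of~\cite{fh16} are local.
\begin{description}
\item[Single-peaked:] The top class is a singleton and all runs have length at most one.
\item[Single-plateaued:] All runs have length at most one.
\item[Outside options:] The top class is a singleton and all middle runs have length at most one. This model is due to Cantala~\cite{can}.
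\item[Possibly single-peaked:] All types are permitted.
\end{description}

\subsection{Social Choice Properties}

Runs of length two already allow majority cycles, as is implicit in Fishburn~\cite{fis}.

\begin{example}\label{ex:cycle}
\normalfont
Take two votes $1\succ\{2,3\}$, one vote $2\succ1\succ3$, and two votes $3\succ2\succ1$. Then $\mu(2,1)=\mu(1,3)=\mu(3,2)=1$.
\end{example}

Some structure does survive in the sizes of the margins. Call a matrix $M$ \emph{monotone} if
\[
M(i,j)\le M(i,k)\le M(j,k)\qquad\text{for all } i<j<k,
\]
that is, if it is nondecreasing in each argument above the diagonal.

\begin{lemma}\label{lem:mono}
The margins of single-peaked total orders are monotone. Conversely, if $M$ is a monotone integer matrix with entries in $[-B,B]$, then $2M$ is the margin matrix of $2B$ single-peaked total orders.
\end{lemma}

\begin{proofs}
A total order is single-peaked exactly if $j$ is never ranked last among $i<j<k$. The four orders of such a triple that do not rank $j$ last give the pairs $(i,j),(i,k),(j,k)$ the signs $({+}{+}{+})$, $({-}{+}{+})$, $({-}{-}{+})$, and $({-}{-}{-})$. These are exactly the nondecreasing sign patterns. A tournament is transitive if all of its triples are. So the monotone $\pm1$ matrices are exactly the margin matrices of individual single-peaked total orders, and the first claim follows by summing.

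For the converse, take for each $t=-B+1,\ldots,B$ the matrix that is $1$ where $M(i,j)\ge t$ and $-1$ elsewhere. These matrices are monotone and sum to $2M$.
\end{proofs}

The next lemma adapts the vote-splitting argument that Fitzsimmons and Hemaspaandra~\cite{fh16} use for Copeland elections.

\begin{lemma}\label{lem:split}
The margins of possibly single-peaked votes agree with a monotone matrix on all pairs that are not contained in a run of any vote.
\end{lemma}

\begin{proofs}
Refine each vote to two total orders. Both rank each run by increasing distance from the top class. The first ranks the top class from left to right and puts the left run of every other class before its right run. The second does the opposite in both respects. All prefixes are intervals, so both orders are single-peaked. Their average agrees with the vote on every pair that is not inside a run. Sum these averages and apply Lemma~\ref{lem:mono}.
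\end{proofs}

\section{Computational Results}

Our main results are the following two dichotomies. Table~\ref{tab} lists some special cases.

\begin{theorem}\label{thm:kemeny}
If a local model has middle runs of length at most two and bottom runs of bounded length, then Kemeny-Winner for this model is in \p. For every other local model, Kemeny-Winner is \thetatwo-complete.
\end{theorem}

\begin{theorem}\label{thm:young}
If a local model has middle runs of bounded length, then Young scores for this model can be computed in polynomial time, and so Young-Winner is in \p. For every other local model, Young-Winner is \np-hard.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
Model & Kemeny & Young\\\hline
Single-peaked or single-plateaued & \p & \p\\
All runs of length at most two & \p & \p\\
All runs of length at most three & \thetatwo-complete & \p\\
Outside options & \thetatwo-complete & \p\\
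Possibly single-peaked & \thetatwo-complete & \np-hard
\end{tabular}
\caption{Complexity of the winner problems. The first row also follows from the absence of majority cycles.}\label{tab}
\end{table}

\subsection{Kemeny Elections with Short Runs}

Given a number $b$, call a pair of candidates \emph{special} if they are neighbors on the axis, or both lie in $[1,b]$, or both lie in $[m-b+1,m]$. We show that the margins of special pairs can be arbitrary without making the problem hard.

\begin{lemma}\label{lem:alg}
Suppose that $\mu$ agrees with a monotone matrix on all pairs that are not special. Then a Kemeny consensus and all Kemeny winners can be computed in time $4^b$ times a polynomial in the input size.
\end{lemma}

\begin{proofs}
Let $\mathcal F$ be the family of sets of candidates whose intersection with $[b+1,m-b]$ is a union of at most six intervals. It has at most $4^b m^{O(1)}$ members. We claim that some consensus has all of its prefixes in $\mathcal F$. This is trivial if $m\le 2b$, so assume that $m>2b$.

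Let $M$ be the monotone matrix. Add the same small $\varepsilon>0$ to $\mu(i,j)$ and $M(i,j)$ for all $i<j$. We choose $\varepsilon$ so that no such entry of $M$ is zero and every order that is optimal afterwards was optimal before. Let $\succ$ be optimal after this change.

Let $q$ be the least index with $M(q,q+1)>0$, or $m$ if there is none. By monotonicity, $M(i,j)<0$ for $i<j\le q$ and $M(i,j)>0$ for $q\le i<j$. Let $q'=\min(q,m-b)$ and let $P$ be a prefix of $\succ$. We show that $P\cap[b+1,q']$ is a union of at most three intervals. Reversing the axis gives the same for $P\cap[\max(q,b+1),m-b]$, and the claim follows.

Let $a$ be the largest index below $q'$ with $a\succ a+1$, or $0$ if there is none. Then $q'\succ q'-1\succ\cdots\succ a+1$, so $P\cap[a+1,q']$ is an interval. If $a\le b$ we are done. Otherwise $\{a,a+1\}$ is the only special pair with exactly one member in $[1,a]$.

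List the candidates of $[1,a]$ in the order $\succ$. Suppose that $x$ is directly followed in this list by some $y>x$ and that $\{x,y\}$ is not special. Let $Z$ be the set of candidates ranked between $x$ and $y$. Every $z\in Z$ lies to the right of $a$. The pair $\{x,z\}$ is not special, since $x<a$. The pair $\{y,z\}$ is not special either, since $z\succ y$ but $a\succ a+1$. So exchanging $x$ and $y$ changes the value by
\[
-2M(x,y)+2\sum_{z\in Z}\bigl(M(y,z)-M(x,z)\bigr)>0,
\]
a contradiction. Hence, for $k>b$, the list can step from $[1,k]$ to $[k+1,a]$ only by stepping from $k$ to $k+1$.

If $P\cap[b+1,a]$ is a possibly empty final segment of $[b+1,a]$, we are done. Otherwise let $x$ be its least element, and let $y>x$ be the largest element of $[b+1,a]$ outside $P$. The list visits $x$ before $y$, so it steps from $k$ to $k+1$ for every $k$ with $x\le k<y$. Thus $x\succ x+1\succ\cdots\succ y$. So $P\cap[b+1,a]$ consists of an initial segment of $[x,y]$ together with $[y+1,a]$. This proves the claim.

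Now run the usual dynamic program over prefixes~\cite{hk}, restricted to $\mathcal F$. Whenever $c\notin S$ and both $S$ and $S\cup\{c\}$ are in $\mathcal F$, join them by an arc of length $\sum_{d\notin S\cup\{c\}}\mu(c,d)$, using the original margins. A path from $\emptyset$ to $C$ describes a total order, and its length is the value of that order. By the claim, a longest path in this acyclic graph is a consensus.

Finally, $p$ is a winner exactly if the maximum value for $C$ equals $\sum_{d\ne p}\mu(p,d)$ plus the maximum value for $C-\{p\}$. Special pairs that avoid $p$ stay special when $p$ is deleted, so the same algorithm computes the latter.
\end{proofs}

\subsection{Kemeny Elections with Longer Runs}

We now show that freeing the margins at distance two on the axis restores the full hardness of the problem. In the construction, every second candidate belongs to a ``spine'' that is forced to be ranked against the direction of the axis. A choice between neighbors then determines comparisons between distant candidates by transitivity.

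\begin{lemma}\label{lem:spine}
Given a graph $G$ and a vertex $v$, we can compute in polynomial time a candidate $p$ and integer matrices $\nu$ and $M$ with polynomially bounded entries such that the following hold.
\begin{enumerate}
\item $M$ is monotone, and $\nu(i,j)=M(i,j)$ whenever $j-i>2$.
\item $p$ is a Kemeny winner for $\nu$ if and only if some maximum independent set of $G$ omits $v$.
\end{enumerate}
\end{lemma}

\begin{proofs}
Let $G$ have vertices $1,\ldots,n$ and edge set $E$, with $v=1$. We describe weighted arcs, and let $\nu(i,j)$ be the total weight from $i$ to $j$ minus the total weight from $j$ to $i$. An order \emph{violates} the arc $c\to d$ if $d\succ c$, and its \emph{cost} is the weight of the arcs that it violates. Its value is the weight of all arcs minus twice its cost, so a consensus is an order of minimum cost.

\smallskip
\noindent\textbf{Candidates.} For each vertex $g$ there is a gadget
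\[
x_g,\ w_g,\ y_g,\ z_{g,1},\ldots,z_{g,2\delta},
\]
where $\delta$ is fixed below. Let $Z_g$ be the set of its $z$-candidates. To form the axis, list the gadgets for $g=1,\ldots,n$ and insert a \emph{spine} candidate directly after every gadget candidate.

The \emph{anchor} of $x_g$ or $y_g$ is its right neighbor. The anchor of $w_g$ or $z_{g,k}$ is its left neighbor. So $x_g$ and $w_g$ share an anchor, and so do $y_g$ and $z_{g,1}$. In a total order, a gadget candidate is \emph{high} if it is ranked above its anchor and \emph{low} otherwise. Let $p=y_1$.

\smallskip
\noindent\textbf{Intended orders.} For $s\in\{0,1\}^n$, let $(u_g,d_g)=(x_g,y_g)$ if $s_g=1$ and $(u_g,d_g)=(y_g,x_g)$ if $s_g=0$. The order $\sigma_s$ begins with $u_1\succ\cdots\succ u_n$. It continues with the spine from right to left. It ends with the following blocks, for $g=1,\ldots,n$ in turn:
\begin{align*}
&z_{g,2\delta}\succ\cdots\succ z_{g,1}\succ y_g\succ w_g &&\text{if } s_g=1,\\
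&w_g\succ x_g\succ z_{g,2\delta}\succ\cdots\succ z_{g,1} &&\text{if } s_g=0.
\end{align*}

\noindent\textbf{Forward arcs and small arcs.} For all candidates $i<j$ there is a \emph{forward} arc $i\to j$ of weight
\[
M(i,j)=1+2\,\bigl|\{\{e,f\}\in E : e<f,\text{ and } (i\ge y_e\text{ or } j\ge y_f)\}\bigr|.
\]
This matrix is positive and monotone. Call the forward arcs among the $3n$ candidates $x_g,w_g,y_g$ \emph{small}.

Consider the cost of the small arcs in $\sigma_s$. Inside gadget $g$ it depends only on $s_g$. Between gadgets $g<h$ it is $M(w_g,u_h)+M(d_g,u_h)$. The first term depends only on $s_h$. The second is
\[
1+2|E|-2\sum_{\{e,f\}\in E,\ e<f}\mathbf 1[d_g<y_e]\cdot\mathbf 1[u_h<y_f].
\]
The first indicator is $1-s_g$ if $e=g$ and is constant otherwise. The second is $s_h$ if $f=h$ and is constant otherwise. So the total cost is $2\sum_{\{g,h\}\in E}s_gs_h$ plus an affine function of $s$ with integer coefficients.

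An arc of weight $t$ between $x_g$ and its anchor costs $ts_g$ or $t(1-s_g)$, depending on its direction. Add such arcs, and call them small too, so that the cost of all small arcs in $\sigma_s$ is a constant plus
\begin{equation}\label{eq:is}
2\sum_{\{g,h\}\in E}s_gs_h-\sum_g s_g.
\end{equation}
The weights of the small arcs do not depend on $\delta$. We fix $\delta$ to be one more than their total weight.

\smallskip
\noindent\textbf{Remaining arcs.} For $u\in\{x_g,y_g\}$, let $\lambda(u)$ be the total weight of the forward arcs into $u$ from spine candidates and $z$-candidates. Let $\rho(u)$ be the total weight of the forward arcs from $u$ to spine candidates. Let $U_g$ be the total weight of the forward arcs from $\{w_g,y_g\}$ to $Z_g$. We add the following arcs.
\begin{itemize}
\item \emph{Balancing arcs:} for each $u\in\{x_g,y_g\}$, an arc of weight $\lambda(u)+\delta$ from $u$ to its anchor, and an arc of weight $\rho(u)$ in the other direction.
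\item \emph{Choice arcs:} $w_g\to x_g$ of weight $2\delta$, and $z_{g,1}\to y_g$ of weight $2\delta+U_g$.
\item \emph{Heavy arcs:} from each spine candidate to the previous spine candidate, from $z_{g,k+1}$ to $z_{g,k}$, from $y_g$ to $w_g$, and into each $w_g$ and each $z_{g,k}$ from its anchor. Each heavy arc weighs one more than all nonheavy arcs together.
\end{itemize}
All weights are polynomially bounded. Every arc other than the forward arcs joins candidates at distance at most two. This gives the first property.

\smallskip
\noindent\textbf{Every consensus is an intended order.} No $\sigma_s$ violates a heavy arc, so no consensus does. Consider any order that violates no heavy arc. It ranks the spine from right to left, and all $w$- and $z$-candidates are low. We count its cost on three disjoint groups of arcs, none of them small.

First, it violates all forward arcs inside the spine, inside each $Z_g$, and from a $w$- or $z$-candidate to the spine. Let $K_0$ be their total weight.

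Second, let $u\in\{x_g,y_g\}$. If $u$ is high, then it is above all spine candidates and $z$-candidates to its left. This costs $\lambda(u)$ in forward arcs and $\rho(u)$ in balancing arcs. If $u$ is low, then it is below all spine candidates to its right. This costs $\rho(u)$ in forward arcs and $\lambda(u)+\delta$ in balancing arcs. So $u$ costs at least $\lambda(u)+\rho(u)$, plus a \emph{surcharge} of $\delta$ if it is low.

Third, consider the choice arcs of gadget $g$ and the forward arcs from $\{x_g,w_g,y_g\}$ to $Z_g$. We bound their cost together with the surcharges of $x_g$ and $y_g$.
\begin{description}
\item[Case 1:] $w_g\succ x_g$ and $z_{g,1}\succ y_g$. All of $Z_g$ is above $y_g\succ w_g\succ x_g$, which costs at least $U_g+|Z_g|=U_g+2\delta$. Both $x_g$ and $y_g$ are low. The total is at least $U_g+4\delta$.
\item[Case 2:] $x_g\succ w_g$ and $y_g\succ z_{g,1}$. The choice arcs cost $U_g+4\delta$.
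\item[Case 3:] $x_g\succ w_g$ and $z_{g,1}\succ y_g$. The first choice arc costs $2\delta$, all of $Z_g$ is above $y_g\succ w_g$, and $y_g$ is low. The total is at least $U_g+3\delta$, and at least $U_g+4\delta$ if $x_g$ is low.
\item[Case 4:] $w_g\succ x_g$ and $y_g\succ z_{g,1}$. The second choice arc costs $U_g+2\delta$, and $x_g$ is low. The total is at least $U_g+3\delta$, and at least $U_g+4\delta$ if $y_g$ is low.
\end{description}
Let
\[
K=K_0+\sum_g\sum_{u\in\{x_g,y_g\}}\bigl(\lambda(u)+\rho(u)\bigr)+\sum_g(U_g+3\delta).
\]
In $\sigma_s$ the high candidates precede the spine, and the low candidates follow it gadget by gadget. So, apart from small arcs, $\sigma_s$ violates only the arcs counted above, and these weigh exactly $K$. Its cost is therefore less than $K+\delta$.

It follows that in a consensus $\sigma$ each gadget is in Case~3 with $x_g$ high, or in Case~4 with $y_g$ high. Set $s_g=1$ in the first situation and $s_g=0$ in the second. We check that $\sigma$ violates every arc that $\sigma_s$ violates. For arcs that are not small, this was shown above. The small arcs inside a gadget or at an anchor are determined by the case and by $y_g\succ w_g$. For small arcs between gadgets $g<h$, the high candidate $u_h$ is above every low candidate of gadget $g$, because the spine is ranked from right to left.

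Every pair of candidates has a forward arc of positive weight, and an order is determined by the forward arcs that it violates. So if $\sigma\ne\sigma_s$, then $\sigma$ costs strictly more than $\sigma_s$. Hence $\sigma=\sigma_s$.

The consensus orders are thus the $\sigma_s$ for which $s$ minimizes~\eqref{eq:is}. If $s$ selects both ends of an edge, dropping one end lowers~\eqref{eq:is}. So the minimizers are exactly the maximum independent sets. Finally, $y_1$ is first in $\sigma_s$ exactly if $s_1=0$.
\end{proofs}

It remains to produce these margins with permitted votes. We do so by pairing a vote with an almost opposite one, an idea that goes back to McGarvey~\cite{mcg}.

\medskip
\begin{proofs}[Proof of Theorem~\ref{thm:kemeny}]
If middle runs have length at most two and bottom runs have length at most $b$, then every pair inside a run is special. So Lemmas~\ref{lem:split} and~\ref{lem:alg} give a polynomial-time algorithm.

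For every other local model, take $\nu$ and $M$ on $[1,m]$ from Lemma~\ref{lem:spine}, and extend the axis by two dummy candidates $0$ and $m+1$. We construct votes whose margins on $[1,m]$ are $2\nu$. Orders obtained from Lemma~\ref{lem:mono} are extended by ranking $0\succ m+1$ at the end.

For an interval $I$, let $T_I(i,j)$ be $1$ if $i<j$ both lie in $I$ and $0$ for all other $i<j$. Take the left-to-right order with the candidates of $I$ tied, together with the strict right-to-left order. These two votes have margins $-T_I$. Exchanging the two directions gives $+T_I$.

\begin{description}
\item[Case 1:] The model permits a middle run of length three. Then we can produce $\pm T_I$ for every interval $I\subseteq[1,m]$ with at most three candidates. The matrices
\[
T_{[i,i+1]}\qquad\text{and}\qquad T_{[i,i+2]}-T_{[i,i+1]}-T_{[i+1,i+2]}
\]
are the unit matrices for the pairs $(i,i+1)$ and $(i,i+2)$. So we can produce $2(\nu-M)$, and Lemma~\ref{lem:mono} supplies $2M$.

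\item[Case 2:] The model permits bottom runs of every length. Then we can produce $T_{[0,k]}-T_{[k,m+1]}$ for $k=1,\ldots,m$. On $[1,m]$ these sum to $A(i,j)=m+1-i-j$. For $t=2\max|\nu(i,j)|$, the matrix $\nu-tA$ is monotone. We produce $2tA$, and Lemma~\ref{lem:mono} supplies $2(\nu-tA)$.
\end{description}

Finally, add pairs of votes $1\succ\cdots\succ m\succ m+1\succ 0$ and $m\succ\cdots\succ1\succ0\succ m+1$ until every candidate in $[1,m]$ has a positive margin over both dummies. This leaves the margins on $[1,m]$ unchanged. No consensus ranks a dummy directly above a nondummy, so every consensus ends with the dummies. The winners are therefore the winners for $\nu$, and we have used polynomially many votes. This reduces Vertex Cover Member to Kemeny-Winner.
\end{proofs}

Notice that in Case~1 each vote has at most one nonsingleton class, consisting of two or three consecutive candidates.

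The same two lemmas give an exact boundary for tie-free electorates that are nearly single-peaked in the sense of local swaps~\cite{fhh,elp}. A swap exchanges two candidates that are ranked consecutively.

\begin{corollary}
Suppose that every vote is a total order within $k$ swaps of a total order that is single-peaked on the given axis. Then Kemeny-Winner is in \p\ for $k\le1$ and is \thetatwo-complete for every fixed $k\ge2$.
\end{corollary}

\begin{proofs}
If two consecutively ranked candidates of a single-peaked order are not neighbors on the axis, then they extend the preceding prefix at opposite ends. Swapping them preserves single-peakedness. So for $k\le1$ the margins agree with a monotone matrix except on neighbors, and Lemma~\ref{lem:alg} applies.

For $k\ge2$, take the left-to-right and right-to-left orders. In one of them move $i$ past $i+1$, or past both $i+1$ and $i+2$. This gives margins $\pm2$ on $(i,i+1)$ alone, or on $(i,i+1)$ and $(i,i+2)$ together. Such pairs of votes produce $2(\nu-M)$, and we finish as in Case~1.
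\end{proofs}

\subsection{Kemeny Elections with Two-Candidate Ballots}

The proof above uses long ballots for the model with outside options. We now show that very short ones suffice. In a \emph{party election} the candidates are partitioned into parties of two. Each voter strictly ranks one or both members of a single party, and ties all other candidates for last.

These votes are single-peaked with outside options on every axis that keeps the parties together. They are even truncations of one-dimensional Euclidean preferences: put the $j$th party at $10j$ and $10j+1$, and its voters at $10j+\frac14$ and $10j+\frac34$. If each voter ranks just one candidate, sorting by the number of votes gives a consensus.

\begin{theorem}\label{thm:party}
Kemeny-Winner is \thetatwo-complete for party elections.
\end{theorem}

\begin{proofs}
We first express the consensus through a quadratic function, and then encode a graph in that function.

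\smallskip
\noindent\textbf{The quadratic function.} Give each party $\pi=\{a_\pi,b_\pi\}$ integer coordinates $f(a_\pi)>f(b_\pi)\ge0$ with an integer midpoint, and an integer bonus $\beta_\pi$. Let $B=\max|\beta_\pi|$. For each candidate $c$, cast $4f(c)$ votes that rank only $c$. For each party, cast $B+\beta_\pi$ votes that rank $a_\pi\succ b_\pi$ and $B-\beta_\pi$ votes that rank $b_\pi\succ a_\pi$.

The \emph{pattern} $x$ of a total order has $x_\pi=1$ if $a_\pi\succ b_\pi$ and $x_\pi=0$ otherwise. Up to an additive constant and a factor of $4$, the value of the order is
\[
\sum_{c\succ d}\bigl(f(c)-f(d)\bigr)+\sum_\pi\beta_\pi x_\pi.
\]
Obtain $f_x$ from $f$ by moving both members of each party with $x_\pi=0$ to their midpoint. Let $\mathrm{pos}(c)$ be the position of $c$ in the order. The coefficient of $f(c)$ in the first sum is $m+1-2\,\mathrm{pos}(c)$, so that sum equals
\[
\sum_{c\succ d}\bigl(f_x(c)-f_x(d)\bigr)-\sum_{\pi:\,x_\pi=0}\bigl(f(a_\pi)-f(b_\pi)\bigr)\bigl(\mathrm{pos}(a_\pi)-\mathrm{pos}(b_\pi)\bigr).
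\]
For a fixed pattern, both parts can be optimized at once. The best orders with pattern $x$ are those that sort by nonincreasing $f_x$ and put $a_\pi$ directly after $b_\pi$ whenever $x_\pi=0$. For these orders the second part is affine in $x$. The first part is
\[
\sum_{\{c,d\}}|f_x(c)-f_x(d)|=\int_0^{\max f}F_x(t)\bigl(m-F_x(t)\bigr)\,dt,
\]
where $F_x(t)$ is the number of candidates with $f_x(c)\le t$.

Each $F_x(t)$ is affine in $x$. So, for any fixed pattern $x^*$, the integral is $-\int(F_x-F_{x^*})^2$ plus an affine function of $x$ with integer coefficients. The bonuses let us set the linear coefficients freely. Hence, given integers $\gamma_\pi$, we can compute bonuses for which the patterns of the consensus orders are exactly the minimizers of
\[
\Phi(x)=\int(F_x-F_{x^*})^2-\sum_\pi\gamma_\pi x_\pi.
\]
The number of votes is polynomial in $m$, the coordinates, and the $|\gamma_\pi|$.

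\smallskip
\noindent\textbf{Encoding a graph.} Take an instance of Vertex Cover Member with vertices $1,\ldots,n$, edges numbered $1,\ldots,h$, and distinguished vertex $n$. As in Poljak~\cite{pol}, form $G'$ by replacing each edge $e=\{u,v\}$ by a path $u,(u,e),(v,e),v$. We call the vertices of $G'$ \emph{nodes}.

Suppose that a set $S$ of original vertices spans $e(S)$ edges of $G$. A largest independent set of $G'$ whose original vertices are $S$ has size $h+|S|-e(S)$. Also, $S$ contains an independent set of $G$ of size at least $|S|-e(S)$. So some maximum independent set of $G'$ omits $n$ if and only if the same holds for $G$.

Let $N=n+h+1$. Each node $\omega$ gets a left interval $[l_\omega,l_\omega+k_\omega)$ and a right interval $[r_\omega,r_\omega+k_\omega)$ of real numbers, as follows.
\[
\begin{array}{c|ccc}
\omega & k_\omega & l_\omega & r_\omega\\\hline
v & 2N & vND & 4N^2D+(h+v)D\\
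(v,e) & 2 & vND+2e & 4N^2D+eD
\end{array}
\]
Here $D=2N+2\sum_\omega(2k_\omega+1)$. The left intervals of $v$ and $(v,e)$ overlap in length $2$, and so do the right intervals of $(u,e)$ and $(v,e)$. There are no other overlaps, so the overlaps correspond to the edges of $G'$.

Node $\omega$ has an \emph{outer} party with coordinates $l_\omega$ and $r_\omega+k_\omega$, and an \emph{inner} party with coordinates $l_\omega+k_\omega$ and $r_\omega$. They share an integer midpoint. Twice this midpoint is $4N^2D+(vN+j)D+o$, where $1\le j<N$ and $0\le o\le2N$, and different nodes have different pairs $(v,j)$. So the midpoints of different nodes are at least $\Delta=(D-2N)/2$ apart. They lie in $[2N^2D,3N^2D]$, while every coordinate is at most $N^2D$ or at least $4N^2D$.

Let $x^*$ be $1$ on the inner parties and $0$ on the outer parties. Let $\gamma_\pi=2k_\omega+1$ for the outer party of $\omega$, and $\gamma_\pi=0$ for inner parties. Then $\Phi(x^*)=0$.

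Suppose that $x$ is equal on the two parties of some node. Then $F_x-F_{x^*}$ jumps by $\pm2$ at their midpoint, and it is constant for a length of $\Delta$ on each side. So $\Phi(x)\ge2\Delta-\sum_\omega(2k_\omega+1)>0$, and $x$ is not a minimizer.

Otherwise, let $s_\omega$ be the value of $x$ on the outer party of $\omega$. Each node with $s_\omega=1$ contributes to $F_x-F_{x^*}$ the value $+1$ on its left interval and $-1$ on its right interval. Nothing else contributes. Expanding the square gives
\[
\Phi(x)=4\sum_{\{\omega,\omega'\}\in E(G')}s_\omega s_{\omega'}-\sum_\omega s_\omega.
\]
So the minimizers correspond to the maximum independent sets of $G'$.

Let $p$ be the member of the inner party of node $n$ with coordinate $r_n$. The only other coordinate that is at least $r_n$ is $r_n+k_n$, in the outer party of node $n$. If $s_n=0$, then $p$ is the unique maximizer of $f_x$. If $s_n=1$, then $p$ is not a maximizer. So $p$ is a winner exactly if some maximum independent set omits $n$.
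\end{proofs}

\subsection{Young Elections}

The Young score of $p$ depends only on how each vote compares $p$ with the other candidates. For a possibly single-peaked vote, let $I$ be the interval of candidates ranked above $p$, and let $J$ be the interval of candidates ranked above or tied with $p$. The contribution of the vote to the vector $\mu(\cdot,p)$ is $\mathbf 1_I+\mathbf 1_J-\mathbf 1$.

\medskip
\begin{proofs}[Proof of Theorem~\ref{thm:young}]
\textbf{Bounded middle runs.} Let middle runs have length at most $s$. We want to keep as many votes as possible while their contributions sum to at most $0$ in every coordinate. Votes with $p$ in the top class have nonpositive contributions, so we keep all of them.

For a vote with $p$ in a middle class, its \emph{shape} consists of the side of $p$ on which $I$ lies, the run that contains $p$, and the length of the other run of that class. There are at most $2s^2(s+1)$ shapes. Within a shape, $|I|$ determines both $I$ and $J$, and both grow with $|I|$. So we may assume that the kept votes of each shape are those with the smallest $|I|$. We try all of the polynomially many ways to choose how many votes of each shape to keep.

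A vote with $p$ in the bottom class contributes $\mathbf 1_I$. So it remains to select as many of these intervals as possible, subject to an integer capacity at each candidate. We discard the current choice if a capacity is negative. Otherwise this is a linear program with variables in $[0,1]$ whose constraint matrix has consecutive ones in each column. Such a matrix is totally unimodular, so an integral optimum can be found in polynomial time.

\smallskip
\noindent\textbf{Unbounded middle runs.} Now a middle class may be a single run of any length. We reduce from Numerical 3-Dimensional Matching. List twice each way of choosing one element from each of $X$, $Y$, and $Z$ with sum $B$. Call these the \emph{valid} triples, and let $N$ be the length of the list. We may assume that every element occurs in a valid triple, so $N\ge2k$.

Remove one copy of $X$ from the multiset of first entries of the list. Likewise remove $Y$ from the second entries and $Z$ from the third. Group the remaining entries arbitrarily into $N-k$ \emph{surplus} triples, each with one entry of each kind.

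Let $m=5B$, $q=B+1$, and $p=3B+1$. With a triple $(x,y,z)$ we associate the candidates $a=q-x$, $b=q+2y$, and $c=p+2z$. Then $3\le a<q<b<p<c\le m-3$. We cast the following votes, where an interval in brackets is a tied class.
\begin{itemize}
\item For each valid triple, one vote
\[
q\succ\cdots\succ a\succ q+1\succ\cdots\succ b-1\succ[b,c]\succ c+1\succ\cdots\succ m\succ a-1\succ\cdots\succ1.
\]
\item For each surplus triple, one vote
\[
m-1\succ\cdots\succ c+1\succ[b,c]\succ m\succ b-1\succ\cdots\succ1
\]
and two votes $1\succ\cdots\succ a-1\succ[a,m-1]\succ m$.
\item $2N$ votes $m\succ[2,m-1]\succ1$.
\end{itemize}
All of these votes belong to the model. Counting them in the order listed, we get
\begin{align*}
\mu(q,i)&=N-(N-k)=k &&\text{for } q<i<m,\\
\mu(q,i)&\ge N+(N-k)-2(N-k)=k &&\text{for } i<q,\\
\mu(m,q)&=-N+(N-k)-2(N-k)+2N=k,\\
\mu(p,m)&=N+(N-k)+2(N-k)-2N\ge k,\\
\mu(p,1)&=N+(N-k)-2(N-k)+2N\ge k.
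\end{align*}
So every candidate loses some contest by at least $k$, and needs at least $k$ deletions to become a weak Condorcet winner. Deleting $k$ votes of the last kind suffices for $q$. Hence $p$ is a Young winner exactly if $k$ deletions suffice for $p$.

For $2\le i\le m-1$, the vote of a valid triple contributes
\[
\theta_{x,y,z}(i)=-1+2\cdot\mathbf 1[i\ge a]-\mathbf 1[i\ge b]-\mathbf 1[i>c]
\]
to $\mu(i,p)$. The three votes of a surplus triple together contribute $-\theta_{x,y,z}(i)$, and votes of the last kind contribute $0$. A sum of functions $\theta$ depends only on the three multisets of entries of the triples. It also determines these multisets through its jumps, since $a$, $b$, and $c+1$ range over disjoint parts of $[3,m-1]$. So, for any enumerations of $X$, $Y$, and $Z$,
\begin{equation}\label{eq:young}
\mu(i,p)=\sum_{t=1}^k\theta_{x_t,y_t,z_t}(i)\qquad\text{for }2\le i\le m-1.
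\end{equation}

If a matching exists, delete the $k$ votes of its triples. All margins in~\eqref{eq:young} become $0$, and $\mu(p,1)$ and $\mu(p,m)$ stay nonnegative. So $k$ deletions suffice.

Conversely, suppose that $k$ deletions suffice. We have $\mu(q,p)=k$, and only the votes of valid triples rank $q$ above $p$. So the deleted votes belong to $k$ valid triples, and the sum of their functions $\theta$ is at least~\eqref{eq:young} at every $i$. Now $\sum_{i=2}^{m-1}\theta_{x,y,z}(i)$ equals $2(x+y+z)$ plus a constant. The entries of the deleted triples sum to $kB$, as do the numbers of the instance. So equality holds at every $i$. The deleted triples therefore use exactly the multisets $X$, $Y$, and $Z$, and they form a matching.
\end{proofs}

\section{Related Work}

Our starting point is the comparison of models by Fitzsimmons and Hemaspaandra~\cite{fh16}. Their complexity results, like those of Menon and Larson~\cite{ml} for outside options, concern manipulative attacks under particular models. We consider winner problems and classify all local models.

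The polynomial-time results for single-peaked total orders are due to Brandt et al.~\cite{bbhh}, and the score problems are treated in~\cite{fh19}. Cornaz, Galand, and Spanjaard~\cite{cgs} extend the Kemeny result to bounded single-peaked width, where the candidates are divided into small groups that all voters rank consecutively. Lemma~\ref{lem:alg} needs no such common division, since the runs of different voters may overlap along the whole axis.

Kemeny's rule is known to be hard for preferences that are single-peaked on a circle~\cite{pl}, and for three unrestricted total orders~\cite{pet26,mad}. Zwicker~\cite{zwi} shows that it is easy for votes with two classes and hard for unrestricted votes with three. He splits the margins into score differences and a cyclic part, and a split of this kind also underlies our proof of Theorem~\ref{thm:party}. Ailon~\cite{ail} proves \np-hardness for ballots that rank two candidates. In Theorem~\ref{thm:party} the ranked pairs are in addition pairwise disjoint or equal. Mathieu and Mauras~\cite{mm} give approximation schemes for truncated ballots.

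Peters~\cite{pet18} uses total unimodularity to evaluate multiwinner rules for possibly single-peaked weak orders. Peters and Lackner~\cite{pl} use it for Young's rule on a circle, and the last step of our Young algorithm follows this approach. Fitzsimmons and Lackner~\cite[Section~1.2]{fl} remark that this work makes Young's rule polynomial-time computable for possibly single-peaked weak orders. By Theorem~\ref{thm:young}, unless $\p=\np$, that remark does not hold when indifferent voters count for neither side of a pairwise contest, as they do here and in~\cite{fh19}. For unrestricted votes with three classes, Young-Winner is \thetatwo-complete~\cite{fh19}.

\section{Conclusions}

For local models of single-peakedness, majority cycles, hardness of Kemeny winners, and hardness of Young winners begin at three different points. Cycles appear with runs of length two. Kemeny winners become hard with middle runs of length three or with unbounded bottom runs. Young winners become hard only with unbounded middle runs. So a model may admit considerably more ties than the single-plateaued one and still keep both problems easy.

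Our results do not cover the variant of Kemeny's rule in which the consensus may itself contain ties, or models that treat the two sides of the peak differently. We also leave open whether the \np-hard cases of Young-Winner are \thetatwo-complete.

\end{document}
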